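# The Staircase Law of Adversarially Robust Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study minimax testing among many hypotheses when an adversary knows the true hypothesis, inspects the whole sample, and perturbs it with limited amplitude. For $e^{dR}$ random product hypotheses in dimension $d$ and any $\ell_p$ attack, we find the exact limit of the minimax accuracy away from a sequence of single-letter rate thresholds. The limit is a staircase with values $1,\frac12,\frac13,\dots,0$. The threshold predicted by distributional robustness is the point at which the staircase reaches zero, and reliable testing can fail strictly earlier. On finite alphabets with an amplitude constraint, deterministic rules fall from accuracy one to zero at the first threshold. For Gaussian hypotheses, no choice of the means avoids the staircase. We also determine the expected minimax error within a universal factor for every finite model, without any product structure.**

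***Index Terms*—minimax problem, multiple hypothesis testing, adversarial robustness, identification capacity**

## I. Introduction

A basic question about adversarial examples is how accurate the best classifier can be under attack. Jin and Lai [1] posed it as a minimax test against a hypothesis-aware adversary of limited amplitude, and solved it for two probability mass functions (PMFs) on a line that cross once. They sought limits valid in any dimension and for any distribution. They also suggested that an attacker who holds the sample can be much stronger than distributional robustness allows for.

For two hypotheses, the minimax error is now known to be an optimal transport value [2], [3]. For $M$ hypotheses, it is the value of an $M$-marginal transport problem [4], or of a linear program on a conflict hypergraph [5]. These programs grow exponentially with the dimension. Explicit high-dimensional solutions have concerned special cases, such as two or three Gaussian classes [2], [6]. Moreover, two PMFs cannot reveal the extra power suggested in [1], since least favorable pairs [7] make a memoryless attack optimal (see Proposition 1).

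In this paper, we solve the problem with exponentially many classes in high dimension. We use the model of biometric identification [8], in which nature draws a template for each class. Without an attack, $e^{dR}$ classes can be recognized when $R$ is below the mutual information between template and sample, and the accuracy tends to zero above it. Our results are as follows.

1. Under attack, this threshold splits into $J_2\le J_3\le\dots\uparrow J_\infty$, and the minimax accuracy tends to $1/L$ for $J_L<R<J_{L+1}$ (Theorem 2). Here $J_\infty$ is the threshold of the worst memoryless attack. The capacity for reliable classification is $J_2$.
2. In the finite-alphabet amplitude model, the accuracy of every deterministic rule tends to zero for $R>J_2$ (Theorem 3). Randomization can therefore improve accuracy by an unbounded factor.
3. For Gaussian classes with optimally designed means, we locate every step to first order in the amplitude and find the exact limiting accuracy between the steps (Theorem 4). To first order, seeing the whole sample multiplies the effective amplitude against reliable testing by $\sqrt2$.

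The first result rests on non-asymptotic bounds that do not involve the dimension (Lemmas 1 and 2).

The closest earlier results are in coding theory. For arbitrarily varying channels, the jammer knows the codeword but not the noise [9], and lists of size $O(1/\epsilon)$ suffice within $\epsilon$ of the worst-case mutual information [10]. When there is no noise, our thresholds become list-decoding thresholds of random codes [11]. Noise changes the problem because the decision maker may give up on atypical samples. An attack must then reproduce the law of the sample under $L$ hypotheses at once. Our proofs borrow the ideas of spread measures [12], soft covering [13], transference to sparse random sets [14], and the Elias-type argument for multiple packings [15], [16].

Section II states the problem and Section III gives the non-asymptotic analysis. Section IV derives the limits, Section V gives examples, and Section VI concludes.

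## II. Problem Formulation

Let $W=(\Theta,X)$ have law $P$. We call $\Theta$ the template and $X$ the sample. Templates $\Theta_1,\dots,\Theta_M$ are drawn independently from $P_\Theta$ and shown to both players. The hypotheses are equally likely, and $X\sim P(\cdot|\Theta_m)$ under $\mathcal H_m$. Let $\mu$ be the joint law of $(m,X)$ given the templates.

The adversary sees $(m,x)$ and outputs any $z$ in a nonempty set $N(x)$. A decision rule $\boldsymbol t$ selects $\mathcal H_m$ with probability $t_m(z)$. The minimax accuracy is

$$P_C=\sup_{\boldsymbol t}\int u\,d\mu,\qquad u(m,x)=\inf_{z\in N(x)}t_m(z).\tag{1}$$

Write $P_E=1-P_C$. We use $P_C^{\rm det}$ and $P_E^{\rm det}$ when only deterministic rules are allowed. All four quantities are functions of the random templates.

Call $(w_1,\dots,w_L)$ *confusable* if $N(x_1)\cap\dots\cap N(x_L)\neq\emptyset$. For confusable samples and distinct indices, every rule satisfies

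$$u(m_1,x_1)+\dots+u(m_L,x_L)\le1.\tag{2}$$

In the *product model*, $P$ is any law on $\mathbb R^k\times\mathcal X$ with $I(\Theta;X)<\infty$, where $\mathcal X$ is $\mathbb R$ or $\{1,\dots,n\}$. Templates and samples have $d$ coordinates and joint law $P^d$. We take $M=\lceil e^{dR}\rceil$ with $R>0$, and

$$N(x)=\{z\in\mathcal X^d:\|z-x\|_p\le\delta d^{1/p}\},\qquad 1\le p\le\infty,\ \delta>0 .$$

The attack of [1] corresponds to $\mathcal X=\{1,\dots,n\}$, $p=\infty$ and integer $\delta$. When, in addition, $\Theta$ takes finitely many values, we call this the *amplitude model*. Logarithms are natural.

## III. Saddle Point Analysis

We first show why more than two PMFs are needed. The following proposition is in the spirit of [7].

**Proposition 1:** In the amplitude model, suppose each coordinate has PMF $\boldsymbol p_0$ or $\boldsymbol p_1$. There is one memoryless attack that is optimal for all $d$, $M$ and $\theta_1,\dots,\theta_M\in\{0,1\}^d$.

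*Proof:* For one-coordinate attacks $(\boldsymbol A,\boldsymbol B)$, put $\boldsymbol q_0=\boldsymbol p_0\boldsymbol A$ and $\boldsymbol q_1=\boldsymbol p_1\boldsymbol B$. The function $\sum_z[q_0(z)\eta(z)^2+q_1(z)(1-\eta(z))^2]$ is convex in $\eta\in[0,1]^n$ and linear in the attack, so it has a saddle point. There, $\eta=q_1/(q_0+q_1)$ wherever this ratio is defined. Also, $\boldsymbol A$ almost surely moves $x$ to a maximizer of $\eta$ on $N(x)$, and $\boldsymbol B$ moves it to a minimizer.

Select the first $m$ that maximizes $S_m(z)=\prod_i\eta(z_i)^{\theta_{m,i}}(1-\eta(z_i))^{1-\theta_{m,i}}$. This is a Bayes rule against the memoryless attack. Under $\mathcal H_m$, let $z^*$ be the output of that attack. Every $z\in N(x)$ satisfies $S_m(z)\ge S_m(z^*)>0$ and $S_{m'}(z)/S_m(z)\le S_{m'}(z^*)/S_m(z^*)$. Hence, if the rule is correct at $z^*$, it is correct on all of $N(x)$. ∎

We now return to the general model. For a measure $\pi$ on tuples $(w_1,\dots,w_L)$, let $|\pi|$ be its mass and let $\pi_j$ be the marginal of $(w_1,\theta_2,\dots,\theta_j)$. Put $P_j=P\times P_\Theta^{j-1}$. We call $\pi$ *$B$-spread* if it is permutation invariant, is supported on confusable tuples, and satisfies

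$$\pi_j\le B^{j-1}P_j,\qquad j=1,\dots,L.\tag{3}$$

Let $\Phi_L(B)$ be the supremum of $|\pi|$ over such measures.

**Lemma 1:** If $P$ has finite support and $L\ge2$, some rule has accuracy at least $(1-\xi)/(L-1)$, where $\xi\ge0$ and $\mathbb E\xi\le L\,\Phi_L(M-1)$. For $L=2$, the rule is deterministic.

*Proof:* We work within the support of $P$. Let $\pi$ attain $\Phi_L(M-1)$. Call $(w_1,\theta_2,\dots,\theta_j)$ *saturated* if (3) is an equality at that point. Every confusable tuple has an ordering with a saturated projection. Otherwise, we could add a small mass to all its orderings.

Call $(m,x)$ *exposed* if $((\Theta_m,x),\Theta_{m_2},\dots,\Theta_{m_j})$ is saturated for some $1\le j\le L$ and some distinct indices $m,m_2,\dots,m_j$. Let $\xi$ be the $\mu$-probability of exposure. The other templates are independent of $(\Theta_m,X)$, so

$$\mathbb E\xi\le\sum_{j=1}^L(M-1)^{j-1}P_j(\text{saturated})=\sum_{j=1}^L\pi_j(\text{saturated})\le L|\pi|.$$

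Given $z$, list every $m$ for which $z\in N(x)$ for some unexposed $(m,x)$. If the list had $L$ members, they would give a confusable tuple, and one of its entries would be exposed. Thus the list has at most $L-1$ members. Select uniformly from it, and select $\mathcal H_1$ if it is empty. Then $u\ge1/(L-1)$ at every unexposed pair. ∎

**Lemma 2:** For any $P$, let $\pi$ be $B$-spread, let $M\ge L\ge2$, and put $\kappa=\big(1+\frac{(L-1)B}{M-1}\big)^{L-1}-1$. Then $P_C\le1/L+\xi'$, where $\xi'\ge0$ and $\mathbb E\xi'\le1-|\pi|+\sqrt\kappa$.

*Proof:* Let $f_j=d\pi_j/dP_j$, and let $g$ be the density of the template marginal of $\pi$ with respect to $P_\Theta^L$. Define a measure $\nu$ on tuples $((m_a,x_a))_{a\le L}$ as follows. Draw distinct indices uniformly, assign the weight $g(\Theta_{m_1},\dots,\Theta_{m_L})$, and draw the samples from $\pi$ conditioned on these templates.

Almost surely, $\nu$ is permutation invariant. Each of its marginals has $\mu$-density

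$$D(m,x)=\underset{m_2,\dots,m_L}{\rm average}\ f_L((\Theta_m,x),\Theta_{m_2},\dots,\Theta_{m_L}),$$

where the average is over distinct indices other than $m$. Integrating (2) against $\nu$ gives

$$\int uD\,d\mu\le\frac1L\int D\,d\mu.\tag{4}$$

Since $0\le u\le1$, we obtain $\int u\,d\mu\le1/L+\xi'$ with $\xi'=\int|1-D|\,d\mu$.

Condition on $w=(\Theta_m,x)$. Then $D$ has mean $f_1(w)\le1$. Two terms of the average that share exactly $j\ge1$ indices have expected product $\mathbb E[f_{j+1}^2|w]\le B^jf_1(w)$. The fraction of such pairs is at most $\binom{L-1}{j}\big(\frac{L-1}{M-1}\big)^j$. Disjoint terms are independent. Therefore

$$\mathbb E[D^2|w]\le f_1(w)^2+\kappa f_1(w),\tag{5}$$

and $\mathbb E\xi'\le\mathbb E(1-f_1)+\sqrt\kappa$. ∎

**Theorem 1:** For every finitely supported $P$, every attack model $N$ and every $M\ge2$,

$$\tfrac18\,\Phi_2(M-1)\le\mathbb EP_E\le\mathbb EP_E^{\rm det}\le2\,\Phi_2(M-1).$$

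*Proof:* The upper bound is Lemma 1. For the lower bound, take $L=2$ and $B=M-1$, so that $\kappa=1$, and use an optimal rule. By (4), the Cauchy–Schwarz inequality and (5),

$$\frac{|\pi|}2\le\mathbb E\int(1-u)D\,d\mu\le\sqrt{\mathbb EP_E\cdot2|\pi|}.$$

Squaring and maximizing over $\pi$ completes the proof. ∎

## IV. Derivation of the Limiting Accuracy

Consider the product model. Let $\mathcal Q_L$ be the set of single-letter laws $Q$ of $(W_1,\dots,W_L,Z)$ that are invariant under permutations of the $W_a$ and satisfy $W_1\sim P$, $Z\in\mathcal X$ and $\|X_1-Z\|_{L^p}\le\delta$. Define $J_1=0$ and

$$J_L=\frac1{L-1}\inf_{Q\in\mathcal Q_L}D\big(Q_{W_1\Theta_2\cdots\Theta_L}\,\big\|\,P\times P_\Theta^{L-1}\big),\qquad J_\infty=\inf_{Q\in\mathcal Q_1}I(\Theta_1;Z).\tag{6}$$

In particular, $J_2=\inf_{\mathcal Q_2}I(\Theta_2;\Theta_1,X_1)$. A fixed memoryless attack has threshold $I(\Theta;Z)$ by [8], so $J_\infty$ is the prediction of distributional robustness.

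**Lemma 3:** The sequence $J_L$ is nondecreasing and converges to $J_\infty$.

*Proof:* For $Q\in\mathcal Q_L$ and $2\le j\le L$, the chain rule gives

$$\Delta_j:=D(Q_{W_1\Theta_2\cdots\Theta_j}\|P_j)=\sum_{a=2}^jI(\Theta_a;W_1,\Theta_2,\dots,\Theta_{a-1}).$$

By symmetry, the summands are nondecreasing in $a$. Hence

$$\Delta_j/(j-1)\le\Delta_L/(L-1),\tag{7}$$

which proves monotonicity. If the $W_a$ are conditionally i.i.d. given $Z$, each summand is at most $I(\Theta_1;Z)$. Thus $J_L\le J_\infty$.

For the reverse bound, choose laws with $\Delta_L\le(L-1)J_L+1$. Their $(W_1,Z)$-marginals are tight, so a subsequence converges weakly to a law in $\mathcal Q_1$. Let $[Z]$ quantize $Z$ into $r$ intervals whose endpoints have no limiting mass. Then

$$\Delta_L\ge\sum_{a=1}^LI(\Theta_a;\Theta_{<a})\ge\sum_{a=1}^L\big(I(\Theta_a;[Z])-I(\Theta_a;[Z]\,|\,\Theta_{<a})\big)\ge L\,I(\Theta_1;[Z])-\log r.$$

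Divide by $L$, use the lower semicontinuity of mutual information, and refine the quantizer. This gives $\lim J_L\ge J_\infty$. ∎

Our main result is the following.

**Theorem 2:** In the product model, as $d\to\infty$,

$$P_C\ \to\ \begin{cases}1/L,& J_L<R<J_{L+1},\quad L=1,2,\dots,\\ 0,&R>J_\infty,\end{cases}$$

in probability.

By Lemma 3, this covers every rate other than the thresholds themselves. The theorem follows from the next two steps, which hold for each $L\ge2$.

### A. Step 1: If $R>J_L$, then $P_C\le1/L+o(1)$

Choose $Q\in\mathcal Q_L$ and $R'<R$ with $\Delta_L<(L-1)R'$.

For $p<\infty$, we may assume that $\|X_1-Z\|_{L^p}<\delta$. To see this, mix into $Q$ a small amount of the law under which $X_1=\dots=X_L=Z$ and the templates are conditionally independent given $Z$. That law has divergence $(L-1)I(\Theta;X)<\infty$, and divergence is convex.

Let $B=e^{dR'}$. Restrict the law of $(W_1,\dots,W_L)$ under $Q^d$ to the following event: the tuple is confusable and, for every ordering and every $j$, the likelihood ratio of $(W_1,\Theta_2,\dots,\Theta_j)$ against $P_j^d$ is at most $B^{j-1}$. The restriction $\pi$ is $B$-spread. By (7) and the law of large numbers, $|\pi|\to1$. Since $B/M\to0$, Lemma 2 gives the claim.

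### B. Step 2: If $R<J_L$, then $P_C\ge1/(L-1)-o(1)$

Take nested finite partitions of the template and sample spaces into boxes with $P$-null boundaries, such that the mesh tends to zero on bounded sets. At level $\ell$, quantize each coordinate. Define the attack set of a quantized sample as the union of $N(x)$ over its cell. The rule that Lemma 1 gives for this finite model has the same guarantee in the original model, because exposure depends only on the cells. It therefore suffices to find one level at which $\Phi_L(M-1)\to0$.

Suppose there is no such level. For each $\ell$, there are then $\epsilon_\ell>0$ and arbitrarily large $d$ admitting an $(M-1)$-spread measure $\pi$ of mass at least $\epsilon_\ell$. By (3),

$$D\big(\pi_j/|\pi|\ \big\|\ [P_j]_\ell^{\,d}\big)\le(j-1)\log M+\log(1/\epsilon_\ell),\tag{8}$$

where $[\cdot]_\ell$ denotes quantization.

Draw a tuple of cells from $\pi/|\pi|$. Since it is confusable, we can choose points $w_a$ in these cells and a point $z\in\bigcap_aN(x_a)$. Permute the $w_a$ at random and read off a uniformly random coordinate. This gives a permutation invariant single-letter law $Q^{(\ell)}$ with $\|X_1-Z\|_{L^p}\le\delta$.

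Divergence from a product law is superadditive over coordinates, and it is convex. Choosing $d$ large in (8) therefore gives

$$D\big([Q^{(\ell)}_{W_1}]_\ell\,\big\|\,[P]_\ell\big)\le\frac1\ell,\qquad D\big([Q^{(\ell)}_{W_1\Theta_2\cdots\Theta_L}]_\ell\,\big\|\,[P_L]_\ell\big)\le(L-1)R+\frac1\ell.\tag{9}$$

By the first inequality, $Q^{(\ell)}_{W_1}$ converges weakly to $P$. Hence the laws $Q^{(\ell)}$ are tight, and a subsequence converges to some $Q\in\mathcal Q_L$.

By data processing, the second inequality in (9) also holds at any fixed coarser level. It passes to the limit there, because the cell boundaries are $Q$-null. Taking the supremum over levels gives $D(Q_{W_1\Theta_2\cdots\Theta_L}\|P_L)\le(L-1)R$. This contradicts $R<J_L$ and completes the proof of Theorem 2. ∎

### C. Deterministic decision rules

**Theorem 3:** In the amplitude model, suppose consecutive points in the support of $X$ are at most $2\delta$ apart. Then, in probability, $P_C^{\rm det}\to1$ for $R<J_2$ and $P_C^{\rm det}\to0$ for $R>J_2$.

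Inequality (2) alone cannot prove the second statement, since it also holds for randomized rules. We use two published results.

- **Same-set hitting [17].** Let $Q$ be a PMF on $\Omega^2$, with $\Omega$ finite, equal marginals, and $Q(w,w)>0$ for all $w$. For each $\alpha>0$ there is $c>0$, independent of $d$, such that $\mathbb E_{Q^d}[g(W)g(W')]\ge c$ whenever $g:\Omega^d\to[0,1]$ has mean at least $\alpha$.
- **Matrix Chernoff bound [18, Thm. 5.1.1].** For independent positive semidefinite $q\times q$ matrices with $\|Y_m\|\le b$, we have $\mathbb E\|\sum Y_m\|\le2\|\sum\mathbb EY_m\|+b\log q$.

*Proof of Theorem 3:* The first statement is Step 2 with $L=2$. Now let $R>J_2$, and let $\Omega$ be the support of $P$.

*1) Decomposing the attack.* Choose $Q\in\mathcal Q_2$ with $\Delta_2<R'<R$, and put $B=e^{dR'}$. By mixing in a small amount of a symmetric coupling that charges every confusable pair, we may assume that $Q$ does so. The resulting Markov operator on $L^2(P)$ is self-adjoint, irreducible and aperiodic. Its nontrivial eigenvalues therefore have modulus at most some $\rho<1$.

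Its tensor power acts on $H=L^2(P^d)$ and has kernel $K(w,w')=Q^d(w,w')/(P^d(w)P^d(w'))$. Fix an integer $r$. Let $K_0=\sum_j\lambda_j\phi_j\otimes\phi_j$ be the part of $K$ on the orthonormal product eigenfunctions with at most $r$ nonconstant factors. There are $O(d^r)$ of these, and they are bounded uniformly in $d$. In operator norm, $\|K-K_0\|\le\rho^r$.

Let $f(w,\theta')=\sum_{x'}K(w,(\theta',x'))P^d(x'|\theta')$. Let $\tilde K$ equal $K$ where $f(w,\theta')\le B$ and $f(w',\theta)\le B$, and zero elsewhere. As in Step 1, the removed mass is at most $\eta^2$ for some positive $\eta=o(1)$. Let $G$ be the set of $w$ with $\int(K-\tilde K)(w,\cdot)\,dP^d\le\eta$. Then $P^d(G^c)\le\eta$. By the Schur test, the kernel

$$h(w,w')=1_G(w)\,(\tilde K-K_0)(w,w')\,1_G(w')$$

satisfies $\|h\|\le\rho^r+\eta$.

For a set $S$ of pairs $(m,x)$ and a kernel $F$, write

$$\langle F\rangle_S=\iint_{S\times S}1_{m\ne m'}\,F((\Theta_m,x),(\Theta_{m'},x'))\,d\mu\,d\mu.$$

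Given a deterministic rule, take $S=\{(m,x):u(m,x)=1,\ (\Theta_m,x)\in G\}$. By (2), $\langle\tilde K\rangle_S=0$, and hence

$$\langle K_0\rangle_S=-\langle h\rangle_S.\tag{10}$$

*2) The right side of (10) is small for every $S$.* Let $H_\theta=L^2(P^d(\cdot|\theta))$. An operator $T$ from $H$ to a Hilbert space $E$ can be written as $Tg=\mathbb E\,T_\Theta g(\Theta,\cdot)$, with $T_\theta:H_\theta\to E$. Its sampled version is $\hat T(g_m)_m=M^{-1}\sum_mT_{\Theta_m}g_m$, defined on $\bigoplus_mH_{\Theta_m}$ with squared norm $M^{-1}\sum_m\|g_m\|^2$. We have $TT^*=\mathbb E\,T_\Theta T_\Theta^*$ and $\hat T\hat T^*=M^{-1}\sum_mT_{\Theta_m}T_{\Theta_m}^*$. The matrix Chernoff bound gives

$$\mathbb E\|\hat T\|^2\le2\|T\|^2+M^{-1}\max_\theta\|T_\theta\|^2\log\dim E.\tag{11}$$

We apply (11) twice, sampling the two arguments of $h$ with independent sets of $M$ templates. Both times $\log\dim E=O(d)$, and $K_0$ contributes $O(d^r)$ to $\|T_\theta\|$.

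In the first application, the two Schur sums of $\tilde K$ are at most $B$ and $1$. In the second, we condition on the first set of templates $\Theta'_m$. The Schur sums are now at most $B$ and

$$\max_w\ M^{-1}\sum_mf(w,\Theta'_m)\,1_{f(w,\Theta'_m)\le B}.$$

This maximum has mean at most $2+O(dB/M)$, by the Chernoff bound for diagonal matrices. The doubly sampled operator therefore has mean squared norm at most $4\|h\|^2+O(dB/M)$.

Finally, split the indices into two groups by fair coins. Then $\langle h\rangle_S$ is four times the expected contribution of pairs with $m$ in the first group and $m'$ in the second. For each split, the two groups have independent templates, and each can be padded to size $M$. Consequently,

$$\mathbb E\sup_S|\langle h\rangle_S|\le8\rho^r+o(1).\tag{12}$$

*3) The left side of (10) is large if $S$ is large.* Put $a_j=\int_S\phi_j(\Theta_m,x)\,d\mu$. Then $\langle K_0\rangle_S=\sum_j\lambda_ja_j^2+O(d^r/M)$.

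The set $\{(\mathbb E_{P^d}\,g\phi_j)_j:0\le g\le1\}$ is convex and has support function $v\mapsto\mathbb E_{P^d}(v\cdot\phi)_+$. The Euclidean distance from $a$ to this set is therefore at most

$$\sup_{\|v\|_2\le1}\Big[\int(v\cdot\phi)_+\,d\mu-\mathbb E_{P^d}(v\cdot\phi)_+\Big].$$

This bound does not depend on $S$. The bracket is an average of $M$ centered i.i.d. terms whose size and Lipschitz constant in $v$ are polynomial in $d$. Hoeffding's inequality on a net of size $e^{{\rm poly}(d)}$ shows that the supremum tends to zero in probability.

Thus, uniformly over $S$ with $\mu(S)\ge2\alpha$, there is $g:\Omega^d\to[0,1]$ whose coefficient vector is within $o(1)$ of $a$. That vector has norm at most one. The constant function is among the $\phi_j$, so $g$ has mean at least $\alpha$. Same-set hitting now gives

$$\langle K_0\rangle_S=\langle g,K_0g\rangle+o(1)\ge c-\rho^r-o(1).$$

Take $r$ with $\rho^r<c/4$. By (10), (12) and Markov's inequality,

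$$\limsup_{d\to\infty}\Pr(P_C^{\rm det}\ge3\alpha)\le16\rho^r/c.$$

Since $c$ does not depend on $r$, letting $r\to\infty$ proves the theorem. ∎

### D. Gaussian hypotheses with designed means

Let $\mathcal X=\mathbb R$, $p=2$, $\Theta\sim\mathcal N(0,\gamma^2)$ and $X=\Theta+\sigma U$, where $U$ is an independent standard normal variable. Put $\tau^2=\gamma^2+\sigma^2$ and $\psi_0=\arcsin(\sigma/\tau)$.

**Proposition 2:** For $L\ge2$ and $\delta<\gamma$,

$$J_L(\delta)=\frac{-1}{2(L-1)}\log\max_{0\le v\le1}\frac{L^L\,v^{2(L-1)}}{(L-1)^{L-1}}\Big[1-v^2-\frac{(\gamma v-\delta)_+^2}{\sigma^2}\Big],\tag{13}$$

$$J_\infty(\delta)=-\log\sin\big(\psi_0+\arcsin(\delta/\tau)\big).\tag{14}$$

*Proof:* Let bars denote averages over $a=1,\dots,L$. The best choice of $Z$ is $\bar X$. At a fixed covariance, a Gaussian law minimizes the divergence in (6).

Write ${\rm Var}(\Theta_1-\bar\Theta)=\gamma^2v^2$ and ${\rm Cov}(X_1-\bar X,\Theta_1-\bar\Theta)=\gamma vb$. The constraint implies $|b|\le\delta$. The covariance matrix of the templates has determinant

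$$\gamma^{2L}L(1-v^2)\big(Lv^2/(L-1)\big)^{L-1}.$$

By symmetry, the regression of $X_1-\Theta_1$ on the templates involves only the uncorrelated variables $\bar\Theta$ and $\Theta_1-\bar\Theta$. Its covariances with them are $\pm\gamma v(\gamma v-b)$. The residual variance is thus $\sigma^2-(\gamma v-b)^2/(1-v^2)$.

It follows that $e^{-2\Delta_L}$ equals the expression maximized in (13), with $(\gamma v-b)^2$ in place of $(\gamma v-\delta)_+^2$. The best value is $b=\min(\delta,\gamma v)$. It is attained by setting $X_a-\bar X=\frac b{\gamma v}(\Theta_a-\bar\Theta)$. The remaining covariance of $(\bar\Theta,\bar X)$ is positive semidefinite exactly when the bracket is nonnegative. This proves (13).

As $L\to\infty$, (13) tends to $-\log v^*$, where $\sigma\sqrt{1-v^{*2}}=\gamma v^*-\delta$. Lemma 3 then gives (14). ∎

The next lemma holds for arbitrary hypotheses, which need be neither random nor of product form.

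**Lemma 4:** Consider any sequence of testing problems on $\mathbb R^d$ with $p=2$. Suppose a random vector $V$, generated from $(m,X)$, satisfies $\Pr(\|V-X\|_2\le\delta'\sqrt d)\to1$, and suppose the Bayes accuracy based on $V$ tends to zero. If $\delta>\delta'\sqrt{1-1/L}$, then $\limsup P_C\le1/L$.

*Proof:* Fix $\epsilon>0$ with $\delta'^2(1-1/L+\epsilon)\le\delta^2$. At most $1+1/\epsilon$ vectors in the unit ball can have all pairwise inner products below $-\epsilon$. By Ramsey's theorem, there is $n_0=n_0(L,\epsilon)$ such that any $n_0$ vectors in the unit ball include $y_1,\dots,y_L$ with pairwise inner products at least $-\epsilon$.

The center of their smallest enclosing ball is a convex combination $\sum\lambda_ay_a$ of the points on its boundary. Its squared radius is

$$\sum_a\lambda_a\|y_a\|^2-\Big\|\sum_a\lambda_ay_a\Big\|^2\le\sum_a\lambda_a(1-\lambda_a)+\epsilon\le1-\frac1L+\epsilon.$$

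Now draw $n_1$ pairs $(m_a,X_a)$ independently from the posterior given $V$. Each has law $\mu$. The probability that two given indices coincide is at most the Bayes accuracy. Hence, with probability tending to one, the indices are distinct and all $X_a$ lie within $\delta'\sqrt d$ of $V$.

On this event, apply the observation above to the vectors $(X_a-V)/(\delta'\sqrt d)$. We can remove confusable $L$-tuples until fewer than $n_0$ pairs remain. By (2), $\sum_au(m_a,X_a)\le n_1/L+n_0$. Taking expectations gives $P_C\le1/L+n_0/n_1+o(1)$. Let $n_1\to\infty$. ∎

Let $P_C^*$ be the supremum of $P_C$ over all families $\mathcal N(\theta_m,\sigma^2I_d)$, $m\le M$, with $\|\theta_m\|_2\le\gamma\sqrt d$.

**Theorem 4:** Let $L\ge2$ and $\delta_L=\delta\sqrt{L/(L-1)}<\gamma$. Then

$$R<J_L(\delta)\ \Rightarrow\ \liminf P_C^*\ge\frac1{L-1},\qquad R>J_\infty(\delta_L)\ \Rightarrow\ \limsup P_C^*\le\frac1L.$$

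For fixed $L$ and $\delta\to0$, both thresholds equal

$$\frac12\log\Big(1+\frac{\gamma^2}{\sigma^2}\Big)-\sqrt{\frac L{L-1}}\,\frac{\gamma}{\sigma\tau}\,\delta+O(\delta^2).\tag{15}$$

In particular, $P_C^*\to1/L$ on the interval $J_\infty(\delta_L)<R<J_{L+1}(\delta)$, which is nonempty for small $\delta$.

*Proof:* For the first implication, apply Step 2 with a slightly smaller $\gamma$, using the continuity of (13). A vanishing fraction of the templates violate the norm constraint. Replacing them by zero costs a vanishing amount of accuracy.

For the second, use (14) to choose $\psi$ with $\psi_0<\psi<\psi_0+\arcsin(\delta_L/\tau)$ and $-\log\sin\psi<R$. Put $s=\gamma\tan\psi$. Given $X=\theta_m+\sigma U$, set

$$V=\frac{\gamma^2+s\sigma}{\gamma^2+s^2}\,(\theta_m+sU).$$

By the law of large numbers, uniformly over admissible means,

$$\frac{\|V-X\|_2^2}d\le\frac{\gamma^2(s-\sigma)^2}{\gamma^2+s^2}+o(1)=\tau^2\sin^2(\psi-\psi_0)+o(1),$$

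and $\tau\sin(\psi-\psi_0)<\delta_L$. Also, $V$ is a scaled output of a Gaussian channel of capacity $\frac12\log(1+\gamma^2/s^2)=-\log\sin\psi<R$. By the strong converse for that channel [19], the Bayes accuracy based on $V$ tends to zero. Lemma 4 now applies.

For (15), differentiating (14) gives $J_\infty'(0)=-\gamma/(\sigma\tau)$. At $\delta=0$, the maximum in (13) is unique and nondegenerate. It occurs at $v^2=\frac{(L-1)\sigma^2}{L\tau^2}$, where the bracket equals $1/L$. Differentiating there gives $J_L'(0)=-\sqrt{L/(L-1)}\,\gamma/(\sigma\tau)$. ∎

## V. Numerical Results

The first example shows that three PMFs on a line already separate the two kinds of robustness. Let $n=9$, $\delta=1$ and $p=\infty$. Take three equally likely templates whose PMFs are uniform on $\{1,3\}$, on $\{5\}$ and on $\{7,9\}$. Every pair crosses once, as in [1].

Each output can be reached from at most two templates, and the samples $1$ and $9$ always reveal theirs. Thus $H(\Theta|Z)\le\frac23\log2$. Equality holds when $3$ moves to $4$, $7$ moves to $6$, and $5$ is split evenly between $4$ and $6$.

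For $J_2$, concavity and symmetry let us put $Q(X_1=3,X_2=5)=Q(X_1=7,X_2=5)=a/6$. Then $H(\Theta_2|W_1)=\frac13(2h_2(a)+a\log2)$, where $h_2$ is the binary entropy. Maximizing over $a$ gives

$$J_2=\log3-\tfrac23\log(1+\sqrt2)\approx0.511,\qquad J_\infty=\log3-\tfrac23\log2\approx0.637.$$

Between these rates, the Bayes accuracy against any fixed memoryless attack tends to one. Against an adversary who sees the whole sample, the minimax accuracy is asymptotically at most $1/2$ but bounded away from zero. The accuracy of every deterministic rule tends to zero.

The second example is Gaussian, with $\gamma=2$, $\sigma=1$ and $\delta=0.5$. The threshold without attack is $0.805$. Formulas (13) and (14) give the following values.

| $L$ | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|
| $J_L(\delta)$: exact, random means | 0.329 | 0.383 | 0.404 | 0.415 | 0.453 |
| $J_\infty(\delta_L)$: upper bound, any means | 0.347 | 0.393 | 0.411 | 0.421 | 0.453 |

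Hence the best accuracy over all means and all rules tends to $1$ at $R=0.32$, to $1/2$ at $R=0.36$, and to $1/3$ at $R=0.40$. Distributional robustness predicts accuracy one at all three rates.

## VI. Conclusion

We have determined the limiting minimax accuracy for exponentially many random product hypotheses under every $\ell_p$ attack. It is a staircase whose steps are given by (6). An adversary who holds the whole sample can be strictly stronger than a memoryless one, as suggested in [1], and for Gaussian classes this remains true under the best design.

Our results do not cover rates exactly at a threshold. For designed Gaussian hypotheses, the thresholds are determined only up to the gap in Theorem 4. It also remains open whether designed hypotheses can always reach the memoryless threshold in the amplitude model with three or more PMFs.

## References

[1] Y. Jin and L. Lai, "Adversarially robust hypothesis testing," in *Proc. Asilomar Conf. on Signals, Systems, and Computers*, 2019.

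[2] A. N. Bhagoji, D. Cullina, and P. Mittal, "Lower bounds on adversarial robustness from optimal transport," in *Proc. NeurIPS*, 2019.

[3] M. S. Pydi and V. Jog, "Adversarial risk via optimal transport and optimal couplings," in *Proc. ICML*, 2020.

[4] N. García Trillos, M. Jacobs, and J. Kim, "The multimarginal optimal transport formulation of adversarial multiclass classification," *J. Machine Learning Research*, vol. 24, 2023.

[5] S. Dai *et al.*, "Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker," in *Proc. NeurIPS*, 2023.

[6] E. Dobriban, H. Hassani, D. Hong, and A. Robey, "Provable tradeoffs in adversarially robust classification," *IEEE Trans. Information Theory*, vol. 69, 2023.

[7] P. J. Huber and V. Strassen, "Minimax tests and the Neyman–Pearson lemma for capacities," *Annals of Statistics*, vol. 1, 1973.

[8] F. Willems, T. Kalker, J. Goseling, and J.-P. Linnartz, "On the capacity of a biometrical identification system," in *Proc. IEEE ISIT*, 2003.

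[9] I. Csiszár and J. Körner, "On the capacity of the arbitrarily varying channel for maximum probability of error," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 57, pp. 87–101, 1981.

[10] A. D. Sarwate and M. Gastpar, "State constraints and list decoding for the AVC," arXiv:cs/0701146.

[11] V. Guruswami, J. Mosheiff, N. Resch, S. Silas, and M. Wootters, "Threshold rates for properties of random codes," *IEEE Trans. Information Theory*, vol. 68, 2022.

[12] K. Frankston, J. Kahn, B. Narayanan, and J. Park, "Thresholds versus fractional expectation-thresholds," *Annals of Mathematics*, vol. 194, 2021.

[13] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Information Theory*, vol. 21, 1975.

[14] D. Conlon and W. T. Gowers, "Combinatorial theorems in sparse random sets," *Annals of Mathematics*, vol. 184, 2016.

[15] N. M. Blachman and L. Few, "Multiple packing of spherical caps," *Mathematika*, vol. 10, 1963.

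[16] V. Blinovsky, "Multiple packing of the Euclidean sphere," *IEEE Trans. Information Theory*, vol. 45, 1999.

[17] J. Hązła, T. Holenstein, and E. Mossel, "Product space models of correlation: Between noise stability and additive combinatorics," *Discrete Analysis*, 2018.

[18] J. A. Tropp, "An introduction to matrix concentration inequalities," *Foundations and Trends in Machine Learning*, vol. 8, 2015.

[19] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell System Technical Journal*, vol. 38, 1959.
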